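# A Nearly Quadratic Guarantee Against Bayes-Optimal Node Selection in Random Game Trees with a Calibrated Value Network

Claude

*Autonomous unpublished manuscript*

Node selection in Monte Carlo Tree Search (MCTS) can be posed as a Bayesian dynamic program that maximizes the probability of selecting the best action at the root. The program is too large to solve, and policies derived from it are usually justified by one-step or asymptotic arguments. We give a policy that can be compared with the exact optimum at finite budgets. We assume that the tree is generated by a branching process, that values are backed up by nondecreasing functions such as maxima, minima, and averages, and that the value network returns the true conditional distribution of a node's value. The policy follows the path that minimizes a sum of reciprocal influences. If any policy, even one that knows the law of the whole tree, errs with probability at most $\delta$ after $K$ expansions, then ours errs with probability at most $(1+\epsilon)\delta$ after $\tilde O(K^2\epsilon^{-2}\log^2(2/\delta))$ expansions. This bound does not depend on the horizon, the branching factor, or the number of root actions, and the policy is not told $K$, $\epsilon$, or $\delta$. On trees with chance nodes, the exponent of $K$ is exact for this policy, and no policy that relies only on the network's outputs can improve the exponent of $\epsilon$.

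*Key words*: Monte Carlo Tree Search, Node Selection Policy, Value Network, Ranking and Selection, Influence

## 1. Introduction

Planning problems in games, control, and operations often have far more states than can be examined before a decision is due. Monte Carlo Tree Search (MCTS) grows a small part of the decision tree and acts on what it finds there. In systems such as AlphaGo Zero (Silver et al. 2017) and MuZero (Schrittwieser et al. 2020), a neural network evaluates each new state, and a node selection policy decides where the next evaluation is spent.

The purpose of the search is a good decision at the root. Liu et al. (2024) therefore treat node selection as a multi-stage ranking and selection (R&S) problem in which the value network supplies the prior. They define the optimal policy through a stochastic dynamic program for the probability of correct selection (PCS). Since that program is intractable, they propose a one-step approximation, the Asymptotically Optimal Allocation Procedure for Trees (AOAT), and analyze it as the budget tends to infinity.

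This leaves open the question that the formulation raises: can a tractable policy compete with the solution of the dynamic program when the budget is finite and the tree is vastly larger than the budget? There are two obstacles. First, an expansion may be useless alone and decisive in combination with many others. Second, a value network says how uncertain a state is, but not how much search will remove the uncertainty. The optimal policy knows the law of the tree, so it knows which lines are likely to resolve quickly.

We show that both obstacles together cost at most a squaring of the budget, up to logarithms. Throughout, unexplored subtrees are conditionally independent, backups are nondecreasing, and, except in Section 3.4, the network is exactly calibrated. The contributions are as follows.

- We propose Least-Resistance Selection (LRS), a policy with no tuning parameters. It uses only the current tree and the network's outputs at its leaves.
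- We prove that the PCS of LRS after $T$ expansions is at least the optimal PCS after $K$ expansions minus $8K\log_2(4T)/\sqrt T$ (Theorem 1). No parameter of the game appears in this bound. It covers two-player games, chance nodes, and repeated Gaussian or Bernoulli sampling at independent leaves.
- We prove a relative version for small error probabilities. If error probability $\delta$ is attainable with $K$ expansions, LRS attains $(1+\epsilon)\delta$ with $\tilde O(K^2\epsilon^{-2}\log^2(2/\delta))$ expansions (Theorem 2).
- Using trees with a chance node, we show that LRS can need order $K^2$ expansions, and that every policy with the same information can need order $K/\epsilon^2$. We also show that AOAT has no guarantee of this kind, even with three Gaussian actions.

Section 2 discusses earlier work. Section 3 presents the model, the policy, and the guarantees. Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in Appendix A.

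## 2. Literature Review

We review Bayesian approaches to tree search, and then the work on influences on which our analysis builds.

### 2.1. Node Selection Policies in MCTS

The standard policy, UCT (Kocsis and Szepesvári 2006), comes from cumulative-regret bandits. Li et al. (2021) and Liu et al. (2024) replace it with R&S procedures, the latter building on the stochastic control formulation of Peng et al. (2018). Frequentist guarantees for best-action identification are available on fixed trees with noisy leaves (Kaufmann and Koolen 2017, Li et al. 2026). They are expressed through gaps between values and do not compare a policy with the Bayesian optimum.

The dynamic program is also the subject of rational metareasoning (Russell and Wefald 1991, Hay et al. 2012, Tuisov 2026). Baum and Smith (1997) propagate independent leaf distributions through a game tree and expand leaves according to their effect on the root. Their method is the closest algorithmic ancestor of LRS. Delattre and Fournier (2017) and Sezener and Dayan (2020) construct Bayesian search policies that are optimal one step at a time. Guha and Munagala (2007) obtain constant-factor approximations for the expected value of the selected alternative, in one-stage problems with a known observation model. We know of no published finite-budget comparison with the optimal policy for general minimax trees in which the bound is independent of the size of the tree.

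### 2.2. Influences and Query Strategies

O'Donnell et al. (2005) bound the advantage of an adaptive query algorithm by the influences of the variables it reads; see also Jain and Zhang (2011). O'Donnell and Servedio (2007) bound the total influence of a monotone function by the square root of its average query cost. Blanc et al. (2020) use these ideas to show that, for monotone targets, greedy decision trees of size $s^{\tilde O(\log s/\epsilon^2)}$ come within $\epsilon$ of the best tree of size $s$. In terms of depth this is a quadratic relation, and it is the closest precedent for Theorem 1. Blanc et al. (2021) treat queries with known prices, at an overhead proportional to the total influence.

In these works a query reveals a variable. An expansion in tree search only replaces a variable by a random function of new variables, and this can continue to any depth. Expanding the most influential leaf then fails, because one long uninformative line can absorb the entire budget. Our main technical contributions are a path index that prevents this and a multiscale martingale argument (Lemma 3) that removes the horizon from the bound. The index has the same form as the slenderness cost of Orseau et al. (2024), which sums reciprocal policy probabilities along a path.

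## 3. Methodology

We first describe the random tree and the dynamic program. We then define LRS, state its guarantees, and explain how it is computed from the value network.

### 3.1. MCTS on Random Game Trees

The search starts from a known finite *initial tree*. The root has $b\ge2$ children, called *actions*. In the simplest case the initial tree contains nothing else. The leaves of the initial tree and all their descendants are called *search nodes*.

Each search node $v$ has a state $s_v$ in a standard Borel space. A terminal state has a known real payoff. *Expanding* a nonterminal leaf costs one unit of budget and reveals a finite nonempty list of children, their states, and a backup function $\phi_v$. The value $X_v$ is the payoff if $v$ is terminal, and otherwise

$$X_v=\phi_v\big(X_w:\ w\text{ a child of }v\big).$$

Non-root interior nodes of the initial tree have known backup functions. The depth of the whole tree is bounded by some finite number, which plays no role in the results.

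**Assumption 1.** The outcome of expanding $v$ is drawn from a kernel $\mathcal P(\cdot\mid s_v)$, using independent randomness at different nodes. Every backup function is measurable and nondecreasing in each argument.

**Assumption 2.** The value network returns the conditional distribution $\mu(s)$ of $X_v$ given $s_v=s$.

The states of siblings may be arbitrarily dependent, and a state may encode the whole path leading to it. Maxima, minima, and averages represent the two players and chance. In a win-or-lose game, Assumption 2 says that the network returns the conditional probability that the position is won under perfect play.

Let $\mathcal F_t$ be generated by the policy's random seed and its first $t$ expansions. Write $\mathbb E_t$, $\Pr_t$, and $\mathrm{Cov}_t$ for conditioning on $\mathcal F_t$. The next leaf is chosen using $\mathcal F_t$, and its expansion reveals only the first generation of its own subtree. Induction on $t$ therefore gives the following property.

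**Conditional independence.** Given $\mathcal F_t$, the unexplored subtrees at the current leaves are independent, and the value of a leaf $u$ has distribution $\mu(s_u)$.

Remark 1. The model includes Bayesian sampling at the leaves of a fixed tree. Suppose each leaf has an unknown mean, with independent priors. Take the state to be the posterior distribution and the sample count. An expansion draws one observation from the predictive distribution and creates a single child with the updated state and the identity backup. After more steps than any budget under consideration, end the line with a payoff drawn from the posterior. This reproduces the joint law of the mean and the observations. In particular, it covers the Gaussian and Bernoulli models of Liu et al. (2024) when these are placed at the leaves.

### 3.2. Formulation of Node Selection as an R&S Problem

A policy makes expansions, selects an action $\hat a$, and receives a reward $f_{\hat a}\in[0,1]$. Our main objective is the PCS as defined by Liu et al. (2024), which requires $\hat a$ to be the unique best action. Since ties are common in board games, we also consider two other objectives.

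Let $W_a=\max_{a'\ne a}X_{a'}$, and let $U_a$ be the indicator that exactly one rival attains this maximum. For each objective we fix a *score* $g_a$ and a constant $S$.

| Objective | Reward $f_a$ | Score $g_a$ | $S$ |
|---|---|---|---|
| PCS | $\mathbb 1(X_a>W_a)$ | $\mathbb 1(X_a>W_a)+U_a\mathbb 1(X_a\ge W_a)$ | $2$ |
| PCS with ties accepted | $\mathbb 1(X_a\ge W_a)$ | $\mathbb 1(X_a>W_a)+\mathbb 1(X_a\ge W_a)$ | $\max(2,\sqrt b)$ |
| Expected value, for $X_a\in[0,1]$ | $X_a$ | $X_a$ | $\sqrt b$ |

In each row, $g_a\in[0,2]$ is nondecreasing in $X_a$. Moreover,

$$\sum_a g_a^2\le S^2,\qquad\text{and}\qquad \max_{a'}|\Delta f_{a'}|\le|\Delta g_a|\ \text{ when only }X_a\text{ changes}.\tag{1}$$

For the first row, the sum of squares is at most $4$ with one best action, is $2$ with two, and is $0$ with more. A rival's reward can change only if $U_a=1$ and $\mathbb 1(X_a\ge W_a)$ changes. The other rows are checked in the same way.

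Let $J^*(K)$ be the supremum of $\mathbb E f_{\hat a}$ over all policies that make at most $K$ expansions. These policies may know $\mathcal P$, observe the states, and use unlimited computation. Thus $J^*(K)$ is the value of the Bayesian dynamic program. For the first objective we write $\mathrm{PCS}^*(K)=J^*(K)$, and $\mathrm{PFS}=1-\mathrm{PCS}$ denotes the probability of false selection.

A policy is *network-only* if it observes just the shape of the current tree, its backup functions, its terminal payoffs, and the distributions $\mu(s_v)$. It does not know $\mathcal P$.

### 3.3. Least Resistance as a Node Selection Policy

For a search node $v$ in the current tree, let $a(v)$ be the action whose subtree contains $v$. The *influence* of $v$ is

$$I_t(v)=\mathbb E_t\Big|\,\mathbb E_t\big[g_{a(v)}\mid X_v\big]-\mathbb E_t\,g_{a(v)}\Big|.\tag{2}$$

It is the expected change in the posterior score if $v$ were solved exactly. Write $v\preceq u$ if the search node $v$ is $u$ or an ancestor of $u$. The *resistance* of $u$ is

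$$R_t(u)=\sum_{v\preceq u}\frac1{I_t(v)},\tag{3}$$

with $1/0=\infty$. LRS expands a nonterminal leaf of least resistance. By conditional independence, (2) is determined by the backups and the network's outputs, so LRS is network-only.

**Algorithm 1** Tree search with LRS

**Input:** Initial tree, value network $\mu$, budget $T$. **Output:** Selected action.

1. For $t=0,\dots,T-1$, as long as a nonterminal leaf exists:
   - **Backpropagation:** compute $I_t(v)$ at every search node of the current tree.
   - **Selection:** choose a nonterminal leaf $u_t$ that minimizes (3).
   - **Expansion:** expand $u_t$ and apply the network to its children.
2. Return an action that maximizes $\mathbb E_T f_a$.

In the sampling model of Remark 1, all nodes on the line of a leaf have the same influence. LRS then samples the leaf with the largest ratio $I/(N+1)$, where $N$ is its number of samples so far.

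**Theorem 1.** *Under Assumptions 1 and 2, for each objective in Section 3.2 and all $K,T\ge1$, the expected reward of LRS satisfies*

$$J^{\mathrm{LRS}}(T)\ \ge\ J^*(K)-\frac{4SK\log_2(4T)}{\sqrt T}.$$

*In particular, $\mathrm{PCS}^{\mathrm{LRS}}(T)\ge \mathrm{PCS}^*(K)-8K\log_2(4T)/\sqrt T$.*

To match a small error probability $\delta$ through Theorem 1 would take a budget proportional to $\delta^{-2}$. The next result reduces this dependence to a polylogarithm.

**Theorem 2.** *Under Assumptions 1 and 2, consider the PCS objective. Let $K\ge1$ and $\epsilon,\delta\in(0,1]$, and suppose that $\mathrm{PFS}^*(K)\le\delta$. Let $n$ be a positive integer with*

$$\frac{\sqrt n}{\log_2(4n)}\ \ge\ \frac{36K\sqrt{\ln(2/\delta)}}{\epsilon}.$$

*Then $\mathrm{PFS}^{\mathrm{LRS}}(T)\le(1+\epsilon)\delta$ for every $T\ge n\lceil\ln(2/\delta)\rceil$. Hence a budget of*

$$O\!\left(\frac{K^2}{\epsilon^2}\,\ln^2\frac2\delta\;\ln^2\frac{4K\ln(2/\delta)}{\epsilon}\right)$$

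*suffices, with an absolute implied constant.*

Remark 2. The proofs rest on two facts. If every nonterminal leaf has resistance at least $R$, then no policy that starts afresh with $K$ expansions can beat the current decision by more than $2K/R$ (Lemma 2). Conversely, no policy can keep finding paths of low resistance: their reciprocal resistances sum to $O(S\sqrt T\log(4T))$ in expectation over $T$ steps (Lemma 3). LRS takes the path of least resistance, so it must eventually make all resistances large.

Remark 3. An expansion evaluates all children of a node. A competitor that evaluates one new child per rollout can be simulated with one expansion per rollout, so the benchmark covers it. If LRS is charged for each network call, its cost increases by at most the largest number of children.

### 3.4. Computing Influences from the Value Network

The additive guarantee tolerates errors in the computed quantities.

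**Proposition 1.** *Under Assumption 1, run LRS with nonnegative estimates of the influences and with estimates of the final values $\mathbb E_Tf_a$. Let $\eta_t$ be the largest absolute error at time $t$, and suppose that $\mathbb E\eta_t\le\eta$ for $0\le t\le T$. Then Theorem 1 holds with an additional loss of $(4K+2)\eta$.*

**Board games.** Suppose all backups are maxima or minima and the payoffs lie in $\{y_1<\dots<y_m\}$. Let $F_v(j)=\Pr_t(X_v\le y_j)$. An upward pass computes $F_v=\prod_wF_w$ at maximum nodes and $1-F_v=\prod_w(1-F_w)$ at minimum nodes, where $w$ ranges over the children.

Let $d_v(j)$ be the increase in the expected score when the value at $v$ is set to $y_{j+1}$ instead of $y_j$. For an action, it is obtained from the distributions of the rivals. For a child $w$ of $v$,

$$d_w(j)=d_v(j)\prod_{w'\ne w}F_{w'}(j)\quad\text{or}\quad d_w(j)=d_v(j)\prod_{w'\ne w}\big(1-F_{w'}(j)\big),$$

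according as $v$ is a maximum or a minimum node. The products run over the siblings of $w$. Since $F_v$ and $d_v$ determine (2), one iteration of LRS takes $O(mN)$ arithmetic operations on a current tree with $N$ nodes.

**General backups.** Draw two independent batches of $k$ samples of the leaf values. For each value of $X_v$ in the first batch, average the score over the second batch with that value imposed at $v$. Estimate $I_t(v)$ by the mean absolute deviation of these $k$ averages, and estimate $\mathbb E_Tf_a$ by a sample mean. Hoeffding's inequality and a union bound give an expected largest error of $O(\sqrt{\log(kN)/k})$. With $k$ of order $T\log(TN)$, the additional loss in Proposition 1 is $O(K/\sqrt T)$, and the number of backup evaluations is polynomial in $T$ and $N$.

**An imperfect network.** Suppose the network returns $\hat\mu$ instead of $\mu$. Let $D_t$ be the total variation distance between the two product distributions on the current leaves. The mean of a $[-1,1]$-valued function then changes by at most $2D_t$, and the covariance of two such functions by at most $6D_t$. Lemma 1(b), applied to $g_a-1$, and Pinsker's inequality give

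$$\eta_t\le6D_t\le6\Big(\tfrac12\sum_{\text{leaves }u}\mathrm{KL}\big(\mu(s_u)\,\|\,\hat\mu(s_u)\big)\Big)^{1/2}.$$

The sum is the network's excess logarithmic loss on the current leaves. The resulting bound is useful only when this sum is small compared with $K^{-2}$.

## 4. Performance Limits of Node Selection Policies

This section uses the PCS objective, and all instances satisfy Assumptions 1 and 2.

### 4.1. Network-Only Policies

For fixed $K$, the rate $T^{-1/2}$ in Theorem 1 is optimal up to the logarithm.

**Proposition 2.** *For all $T\ge K\ge1$ and every network-only policy, there is an instance with two actions and one chance node on which*

$$\mathrm{PCS}(T)\le \mathrm{PCS}^*(K)-\tfrac1{10}\sqrt{K/T}.$$

With two actions and no ties, as in this instance, $\mathrm{PFS}^*(K)\le1/2$. The conclusion of Theorem 2 therefore requires $T\ge K/(25\epsilon^2)$ for any network-only policy.

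### 4.2. LRS and AOAT

The square in Theorems 1 and 2 is the true behavior of LRS.

**Proposition 3.** *There is an absolute constant $c>0$ such that, for every sufficiently large $K$, some instance with two actions and one chance node has $\mathrm{PCS}^{\mathrm{LRS}}(T)\le \mathrm{PCS}^*(K)-1/24$ for all $T\le cK^2$.*

For AOAT, no budget depending only on $K$ and the accuracy is sufficient. We use its Gaussian version with known sampling variances, which selects the action with the largest posterior mean.

**Proposition 4.** *There is an absolute constant $c>0$ such that, for every $T$, some one-stage instance with three independent Gaussian priors and unit sampling variances has $\mathrm{PCS}^{\mathrm{AOAT}}(T)\le \mathrm{PCS}^*(1)-c$.*

These are worst-case statements. They do not rank the policies on any particular board game.

## 5. Conclusion and Future Work

On branching random trees with nondecreasing backups, a calibrated value network carries enough information to compete with the Bayes-optimal search. Knowledge of the tree's law and unlimited planning are together worth at most a squaring of the budget, up to logarithmic and accuracy factors, however deep or wide the game is.

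We have not determined the best exponent of $K$ among all network-only policies. It lies between one and two. Transpositions violate Assumption 1 and are not covered. A network trained on self-play outcomes need not satisfy Assumption 2, so training methods that approach calibration, and the empirical performance of LRS, remain to be studied.

## A. Proofs of Theorems and Propositions

For a search node $v$ in the current tree, let $\omega_v$ be the collection of unexplored subtrees at the leaves $u\succeq v$. An *antichain* is a set of nodes none of which is an ancestor of another. Given $\mathcal F_t$, the blocks $\omega_v$ on an antichain are independent, and hence so are the values $X_v$.

### A.1. Properties of Influences

**Lemma 1.** *Condition on $\mathcal F_t$. Let $v$ be a search node in the current tree, and let $a=a(v)$.*

*(a) If $w\succeq v$ is in the current tree, then $I_t(w)\le I_t(v)$.*

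*(b) $I_t(v)=\max_\psi\mathrm{Cov}_t(g_a,\psi(X_v))$, where $\psi$ ranges over measurable functions with $|\psi|\le1$. These covariances do not change if a bounded function of $(X_{a'})_{a'\ne a}$ is added to $g_a$.*

*(c) If $\omega_v$ is replaced by an independent copy, then $\mathbb E_t\max_{a'}|\Delta f_{a'}|\le2I_t(v)$.*

*Proof.* The score depends on $\omega_v$ only through $X_v$, and the other unexplored subtrees are independent of $\omega_v$. Thus $\mathbb E_t[g_a\mid\omega_v]=h(X_v)$, where $h(x)$ is the expected score when the value $x$ is imposed at $v$.

Part (a) follows from Jensen's inequality, because $X_w$ is a function of $\omega_v$.

For (b), the covariance equals $\mathbb E_t[(h(X_v)-\mathbb E_tg_a)\psi(X_v)]$. It is maximized by $\psi=\mathrm{sign}(h-\mathbb E_tg_a)$. The values of the other actions are independent of $X_v$, which gives the last claim.

For (c), let $X_v'$ be the new value. By monotonicity, $\Delta g_a$ is zero or has the sign of $X_v'-X_v$, whatever the other subtrees are. Hence

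$$\mathbb E_t|\Delta g_a|=\mathbb E_t|h(X_v')-h(X_v)|\le2I_t(v),$$

and (1) completes the proof. $\square$

### A.2. High Resistance Limits Every Competitor

Let $\hat I_t(v)\ge0$ be $\mathcal F_t$-measurable estimates with errors at most $\eta_t$, and let $\hat R_t$ be the corresponding resistances. Let $c_t$ be the maximum of $1/\hat R_t(u)$ over nonterminal leaves, with $c_t=0$ if there is none.

**Lemma 2.** *Run a second policy on the same game, starting from the initial tree with an independent seed. Suppose it makes at most $K$ expansions and selects $\hat a$. Then*

$$\mathbb E_tf_{\hat a}-\max_a\mathbb E_tf_a\le2K(c_t+\eta_t).$$

*Proof.* Condition on $\mathcal F_t$, and denote the left side by $G$. For a search node $v$ in the current tree, let $p_v$ be the probability that the second policy expands $v$. Then $\sum_vp_v\le K$.

Let $C$ be an antichain of search nodes such that every nonterminal leaf lies at or below a member of $C$. We first show that

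$$G\le2\sum_{v\in C}p_vI_t(v),\tag{4}$$

using the hybrid argument of O'Donnell et al. (2005).

The independent blocks $(\omega_v)_{v\in C}$ contain all the remaining randomness of the game. The second policy cannot observe any part of $\omega_v$ without expanding $v$. Regard the whole block as read at that moment, and let $v_1,v_2,\dots$ be the members of $C$ in the order read. Let $\mathcal G_k$ be generated by the second policy's seed and the first $k$ blocks read. Let $z^k$ be the game with those blocks replaced by fresh independent copies. Both sequences stay constant after the last read.

Given $\mathcal G_k$, the game $z^k$ has the original product distribution, because its blocks are either unread or fresh. The next index $v_{k+1}$, if there is one, is $\mathcal G_k$-measurable. Lemma 1(c) gives

$$\mathbb E_t\Big[\max_a|f_a(z^{k+1})-f_a(z^k)|\ \Big|\ \mathcal G_k\Big]\le2I_t(v_{k+1}),$$

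and the left side is zero if there is no further read. The action $\hat a$ is $\mathcal G_K$-measurable, and $z^K$ is independent of $\mathcal G_K$. Hence $\mathbb E_tf_{\hat a}(z^K)\le\max_a\mathbb E_tf_a$. Summing over $k$ proves (4).

Now fix a finite $\rho$ with $0<\rho\le1/c_t$. For $x\in(0,\rho)$, let $C_x$ consist of the first node on each path whose resistance $\hat R_t$ is at least $x$. Every nonterminal leaf has resistance at least $\rho$, so (4) applies to $C_x$ and gives

$$G\le2\sum_{v\in C_x}p_v\hat I_t(v)+2K\eta_t.$$

The set of $x$ for which $v\in C_x$ has length at most $1/\hat I_t(v)$, and nodes with $\hat I_t(v)=0$ contribute nothing. Averaging over $x$ gives $G\le2K/\rho+2K\eta_t$. Let $\rho$ increase to $1/c_t$. $\square$

### A.3. Paths of Low Resistance Run Out

For any policy, let $u_t$ be the leaf that it chooses on the basis of $\mathcal F_t$, and define

$$\gamma_t=\min_{v\preceq u_t}\frac{I_t(v)}{1+\mathrm{dist}(v,u_t)}.$$

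Set $\gamma_t=0$ if no expansion is made. For LRS, run with the estimates of Section A.2,

$$c_t\le\gamma_t+\eta_t.\tag{5}$$

Indeed, suppose $v\preceq u_t$ is at distance $k$ from $u_t$. By Lemma 1(a), each of the $k+1$ nodes from $v$ to $u_t$ has estimated influence at most $I_t(v)+\eta_t$. Thus $c_t=1/\hat R_t(u_t)\le(I_t(v)+\eta_t)/(k+1)$.

Define $\varphi(r)=r\sqrt{\ln(2/r)}$ on $[0,1]$, with $\varphi(0)=0$. Its derivative is $\sqrt\ell-1/(2\sqrt\ell)$ with $\ell=\ln(2/r)$. This decreases in $r$, so $\varphi$ is concave.

**Lemma 3.** *Fix any policy and a time $t_0$, and condition on $\mathcal F_{t_0}$. Let $B$ be an event of probability $r$. For each action $a$, let $\tilde g_a$ differ from $g_a$ by a bounded function of the other actions' values. Suppose that $\sum_a\tilde g_a^2\le A^2\mathbb 1_B$ for a constant $A>0$. Then, for every $n\ge1$,*

$$\sum_{t=t_0}^{t_0+n-1}\mathbb E\gamma_t\le2A\,\varphi(r)\sqrt n\,\log_2(4n).$$

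*Proof.* Time ranges over $\{t_0,\dots,t_0+n-1,\infty\}$, where $\mathcal F_\infty$ reveals everything. Put $q_t=\Pr_t(B)$. By Lemma 1(b),

$$I_t(v)\le2\,\mathbb E_t|\tilde g_{a(v)}|\le2Aq_t.\tag{6}$$

This proves the lemma if $r=0$ or $n=1$. Assume from now on that $r>0$ and $n\ge2$, and put $\kappa=r\ln(2/r)$.

*Step 1: scales.* Fix $\tau\in(0,2]$. Call a finite time $t$ *good* if $q_t>0$ and $\gamma_t\ge\tau Aq_t$. Label nodes by their addresses in the tree. For a search node $v$ and $i\ge0$, let $\sigma_i(v)$ be the first good time with

$$v\preceq u_t\quad\text{and}\quad 1+\mathrm{dist}(v,u_t)\ge2^i,$$

and let $\sigma_i(v)=\infty$ if there is none. These are stopping times, and $\sigma_i(v)\le\sigma_{i+1}(v)$. Define

$$M_i=\mathbb E\sum_{v:\,\sigma_i(v)<\infty}I_{\sigma_i(v)}(v),\qquad N_i=\mathbb E\sum_{v:\,\sigma_i(v)<\infty}q_{\sigma_i(v)}=\mathbb E\big[\mathbb 1_B\,\#\{v:\sigma_i(v)<\infty\}\big].$$

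Each sum has at most $t_0+n$ terms, because its nodes have all been expanded by time $t_0+n$.

At a finite time $t=\sigma_i(v)$ we have $I_t(v)\ge2^i\tau Aq_t$. Therefore

$$2^i\tau A\,N_i\le M_i.\tag{7}$$

Comparing with (6) also shows that $M_L=0$ for $L=\lfloor\log_2(4/\tau)\rfloor$, since $2^L\tau>2$.

*Step 2: the difference between consecutive scales.* Fix $i$, and write $\sigma=\sigma_i$ and $\sigma'=\sigma_{i+1}$. If $\sigma(v)<\infty$, let $\psi_v$ be the maximizing sign function in Lemma 1(b) at time $\sigma(v)$, evaluated at $X_v$. Put

$$Y_v=\mathbb E_{\sigma'(v)}\psi_v-\mathbb E_{\sigma(v)}\psi_v.$$

If $\sigma(v)=\infty$, put $\psi_v=Y_v=0$. In all cases,

$$Y_v=\mathbb 1(\sigma(v)<\infty)\big(\psi_v-\mathbb E_{\sigma(v)}\psi_v\big)-\mathbb 1(\sigma'(v)<\infty)\big(\psi_v-\mathbb E_{\sigma'(v)}\psi_v\big).$$

Multiply by $\tilde g_{a(v)}$ and take expectations. The two terms become conditional covariances. By Lemma 1(b), the first equals $I_{\sigma(v)}(v)$ and the second is at most $I_{\sigma'(v)}(v)$. Summing over $v$ gives

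$$M_i-M_{i+1}\le\mathbb E\sum_v\tilde g_{a(v)}Y_v.\tag{8}$$

*Step 3: an exponential bound.* For $0\le j<2^i$, let $V_j$ be the set of nodes with $\sigma(v)<\infty$ whose depth is congruent to $j$ modulo $2^i$. Call $v\in V_j$ *active* at a finite time $t$ if $\sigma(v)\le t<\sigma'(v)$.

The active nodes of $V_j$ form an antichain. To see this, let $w\in V_j$ be a proper descendant of $v\in V_j$. Then $\mathrm{dist}(v,w)\ge2^i$, so $1+\mathrm{dist}(v,u_t)\ge2^{i+1}$ at the good time $t=\sigma(w)$. Thus $\sigma'(v)\le\sigma(w)$, and the two nodes are never active together.

Fix $\lambda\in\mathbb R$ and signs $\zeta_a\in\{-1,1\}$. For $v\in V_j$ define

$$e_v=\exp\Big(\lambda\zeta_{a(v)}\big(\psi_v-\mathbb E_{\sigma(v)}\psi_v\big)-\lambda^2/2\Big),\qquad\Psi_t=\prod_{v\in V_j:\ \sigma(v)\le t}\mathbb E_{t\wedge\sigma'(v)}\,e_v.$$

Since $|\psi_v|\le1$, Hoeffding's lemma shows that each factor is at most $1$ when it enters the product. In particular, $\Psi_{t_0}\le1$.

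Let $t^+$ be the time following $t$. Among the factors already present at $t$, only the active ones can change. The nodes active at $t$ have independent values given $\mathcal F_t$, and also given $\mathcal F_{t^+}$ (trivially so if $t^+=\infty$). With products taken over these nodes,

$$\mathbb E_t\prod_v\mathbb E_{t^+}e_v=\mathbb E_t\prod_ve_v=\prod_v\mathbb E_te_v.$$

Hence $\Psi$ is a supermartingale, and $\mathbb E\Psi_\infty\le1$.

Let $Z_j^\zeta=\sum_{v\in V_j}\zeta_{a(v)}Y_v$. Jensen's inequality in each factor gives $\Psi_\infty\ge\exp(\lambda Z_j^\zeta-\lambda^2|V_j|/2)$. Using both signs of $\lambda$, we obtain

$$\mathbb E\exp\big(\lambda|Z_j^\zeta|-\lambda^2|V_j|/2\big)\le2\qquad(\lambda>0).$$

Restrict this expectation to $B$ and apply Jensen's inequality conditionally on $B$, in the manner of the level-1 inequality (see O'Donnell 2014). This gives

$$\mathbb E\big[\mathbb 1_B|Z_j^\zeta|\big]\le\frac\kappa\lambda+\frac\lambda2\,\mathbb E\big[\mathbb 1_B|V_j|\big].\tag{9}$$

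*Step 4: summing over scales.* Let $Z_{j,a}$ be the sum of $Y_v$ over $v\in V_j$ with $a(v)=a$. Khintchine's inequality states that $\|z\|_2\le\sqrt2\,\mathbb E_\zeta|\sum_a\zeta_az_a|$ for independent uniform signs (Szarek 1976). Together with the Cauchy–Schwarz inequality, it gives

$$\sum_a\tilde g_aZ_{j,a}\le A\mathbb 1_B\Big(\sum_aZ_{j,a}^2\Big)^{1/2}\le\sqrt2\,A\,\mathbb 1_B\,\mathbb E_\zeta|Z_j^\zeta|.$$

Take expectations, sum over the $2^i$ residues, and use (8) and (9):

$$M_i-M_{i+1}\le\sqrt2\,A\Big(\frac{2^i\kappa}\lambda+\frac{\lambda N_i}2\Big).$$

Optimizing over $\lambda$ and then applying (7) yields

$$M_i-M_{i+1}\le2A\sqrt{2^i\kappa N_i}\le2\sqrt{A\kappa M_i/\tau}.$$

It follows that $\sqrt{M_i}-\sqrt{M_{i+1}}\le2\sqrt{A\kappa/\tau}$. This is trivial if $M_i\le M_{i+1}$, and otherwise we divide by $\sqrt{M_i}+\sqrt{M_{i+1}}$. Since $M_L=0$, summing over $i<L$ gives $M_0\le4L^2A\kappa/\tau$.

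Every good time $t$ satisfies $\sigma_0(u_t)=t$, and the nodes $u_t$ are distinct. By (7),

$$\mathbb E\sum_{t\text{ good}}q_t\le N_0\le\frac{4\kappa\log_2^2(4/\tau)}{\tau^2}.\tag{10}$$

*Step 5: integration.* The left side of (10) is also at most $rn$, since $\mathbb Eq_t=r$. By (6), its integral over $\tau\in(0,2]$ equals $A^{-1}\sum_t\mathbb E\gamma_t$.

Put $\Lambda=\frac12\log_2(4n)$ and $\tau_0=2\Lambda\sqrt{\ln(2/r)/n}$. As $n\ge2$, we have $\Lambda\sqrt{\ln2}\ge1$, and so $\tau_0\ge2/\sqrt n$. Consequently $\log_2(4/\tau)\le\Lambda$ for $\tau\ge\tau_0$. Using the bound $rn$ below $\tau_0$ and (10) above it,

$$\frac1A\sum_t\mathbb E\gamma_t\le rn\tau_0+\frac{4\kappa\Lambda^2}{\tau_0}=4\Lambda\,\varphi(r)\sqrt n.\qquad\square$$

### A.4. The Guarantees

*Proof of Theorem 1 and Proposition 1.* Let $J_t=\mathbb E\max_a\mathbb E_tf_a$ along the run of LRS. By Jensen's inequality, $J_t$ is nondecreasing. Take expectations in Lemma 2, use (5), and take the supremum over competitors:

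$$J^*(K)\le J_t+2K\,\mathbb E\gamma_t+4K\eta.\tag{11}$$

By (1), Lemma 3 applies with $t_0=0$, $n=T$, $\tilde g=g$, $A=S$, and $B$ the whole space. Since $\varphi(1)<1$, it gives

$$\sum_{t<T}\mathbb E\gamma_t\le2S\sqrt T\log_2(4T).$$

Averaging (11) over $t<T$ and using $J_t\le J_T$ yields

$$J^*(K)\le J_T+\frac{4SK\log_2(4T)}{\sqrt T}+4K\eta.$$

The final selection earns at least $J_T-2\eta$. This proves Proposition 1, and Theorem 1 is the case $\eta=0$. $\square$

*Proof of Theorem 2.* Write $P_t=1-J_t=\mathrm{PFS}^{\mathrm{LRS}}(t)$. Fix $t_0$ and condition on $\mathcal F_{t_0}$. Let $a_0$ maximize $\mathbb E_{t_0}f_a$, and let $B$ be the event that $a_0$ is not the unique best action. Its conditional probability $r$ satisfies $\mathbb Er=P_{t_0}$.

Set $\tilde g_{a_0}=g_{a_0}-1-U_{a_0}$, and $\tilde g_a=g_a$ for $a\ne a_0$. This is allowed because $U_{a_0}$ depends only on the rivals of $a_0$. All the $\tilde g_a$ vanish outside $B$. On $B$, their squares sum to at most $4+4$. Thus Lemma 3 applies with $A=3$.

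Average (11), with $\eta=0$, over $t_0\le t<t_0+n$. Using Lemma 3 and the concavity of $\varphi$, we get

$$P_{t_0+n}\le\delta+\frac{12K\log_2(4n)}{\sqrt n}\,\varphi(P_{t_0}).$$

If $P_{t_0}\ge\delta$, then $\varphi(P_{t_0})\le P_{t_0}\sqrt{\ln(2/\delta)}$, and the condition on $n$ gives

$$P_{t_0+n}\le\delta+\frac\epsilon3P_{t_0}.$$

Let $m=\lceil\ln(2/\delta)\rceil$. If $P_{jn}<\delta$ for some $j<m$, the theorem follows because $P_t$ is nonincreasing. Otherwise the last inequality can be iterated $m$ times, and

$$P_{mn}\le\frac\delta{1-\epsilon/3}+\Big(\frac\epsilon3\Big)^m\le\Big(1+\frac\epsilon2\Big)\delta+\epsilon e^{-m}\le(1+\epsilon)\delta.\qquad\square$$

### A.5. The Lower Bounds

*Proof of Proposition 2.* Let $n$ be the smallest odd integer with $n\ge2T/K$, so that $2\le n-1\le3T/K$. Action 2 is terminal with payoff $1/2$. In the initial tree, action 1 averages $n$ leaves. Each leaf begins a line of single-child nodes with identity backups, ending in an independent fair $0/1$ payoff. One distinguished line reveals its payoff after $K$ expansions. The others require more than $T$.

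With no payoff revealed, the PCS is $1/2$. With one revealed, the best PCS is $1/2+\beta$, where

$$\beta=\frac12\binom{n-1}{(n-1)/2}2^{-(n-1)}\ge\frac1{2\sqrt{2(n-1)}}.$$

Hence $\mathrm{PCS}^*(K)=1/2+\beta$.

Choose the distinguished line uniformly at random. Until a payoff appears, the observations of a network-only policy do not depend on this choice. The policy can make $K$ expansions on at most $T/K$ lines, so it sees a payoff with probability at most $T/(Kn)\le1/2$. For some choice of the line, its PCS is therefore at most $1/2+\beta/2$. Finally,

$$\frac\beta2\ge\frac1{4\sqrt{6T/K}}\ge\frac1{10}\sqrt{K/T}.\qquad\square$$

*Proof of Proposition 3.* In the initial tree, action 1 averages $n$ independent fair $0/1$ leaves, which we call coins, with $n$ odd. Action 2 takes the maximum of $K$ independent and identically distributed leaves with values in $\{-1,1/2,2\}$. Their distribution is chosen so that the maximum is uniform on this set. One expansion reveals the value of any leaf.

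Revealing the leaves of action 2 gives $\mathrm{PCS}^*(K)\ge5/6$. A policy that sees only coins has PCS at most $2/3$.

A leaf of action 2 differs from $-1$ with probability $1-3^{-1/K}\le(\ln3)/K$. Since the score lies in $[0,2]$, its influence is always at most $4(\ln3)/K<5/K$.

Suppose that only coins have been revealed, $t\le n/2$ of them, and let $\Sigma_t$ be the number of ones minus the number of zeros among them. An unrevealed coin has influence equal to one third of the conditional probability that the other $n-1$ coins split evenly. If $|\Sigma_t|\le2\sqrt n$ and $n$ is large, the de Moivre–Laplace local limit theorem bounds this influence below by $c_0/\sqrt n$, for an absolute constant $c_0>0$.

Take the largest odd $n$ with $c_0/\sqrt n>5/K$, so that $n$ is of order $K^2$. LRS then expands coins as long as $t\le n/2$ and $|\Sigma_t|\le2\sqrt n$. By Kolmogorov's inequality, the latter condition fails by time $n/2$ with probability at most $1/8$. For $T\le n/2$ we conclude that

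$$\mathrm{PCS}^{\mathrm{LRS}}(T)\le\frac23+\frac18=\frac56-\frac1{24}.\qquad\square$$

*Proof of Proposition 4.* Give the three actions the priors $\mathcal N(\alpha,\alpha^2)$, $\mathcal N(0,\alpha^2)$, and $\mathcal N(-1,1)$, with $\alpha>0$. While action 1 has the largest posterior mean, let $z_a$ be the squared difference between the posterior means of actions 1 and $a$, divided by the sum of their posterior variances.

AOAT samples the action that maximizes $\min(z_2,z_3)$ after that action's variance is updated for one more observation (Liu et al. 2024, equations (10)–(12)). If $0<z_2<z_3$, updating action 3 leaves this minimum unchanged, whereas updating action 1 strictly increases it. Thus action 3 is not sampled.

Fix $T$ and let $\alpha\to0$. Any $T$ samples of actions 1 and 2 move their posterior means by $O(\alpha^2)$ in probability and multiply their variances by $1+O(\alpha^2)$. Hence $z_2\to1/2$ and $z_3\to1$ in probability, uniformly over the run. With probability tending to one, AOAT never samples action 3 and selects action 1. Its PCS tends to $q\Pr(X_3<0)$, where $q=\Pr(X_1>X_2)$ does not depend on $\alpha$.

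Now take a single sample $Y$ of action 3, let $p(Y)=\Pr(X_3<0\mid Y)$, and select action 3 exactly when $1-p(Y)>q\,p(Y)$, and action 1 otherwise. The PCS of this policy tends to

$$\mathbb E\max\{q\,p(Y),\,1-p(Y)\}.$$

This exceeds $q\,\mathbb Ep(Y)=q\Pr(X_3<0)$ by a positive absolute constant, because $1-p(Y)>q\,p(Y)$ with positive probability. Take $c$ to be half that constant and $\alpha$ sufficiently small. $\square$
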